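# Level-set curvature and the worst case of the projected gradient trust-region method for nonlinear systems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the global convergence results of Jia and Zhu for their projected gradient trust-region method can be improved. We use exact Jacobians and fix a smooth system whose merit function has no critical points in a convex body, except nonsingular solutions. The constraint set ranges over all closed convex subsets of this body. Suppose that the smallest principal curvature of the level surfaces of the merit function is negative near the body. If the second smallest is positive throughout, then the iterates always converge, and the worst-case number of iterations to reach an $\varepsilon$-stationary trial point has exact order $\varepsilon^{-1}$. If it vanishes identically, the exact order is $\varepsilon^{-3/2}$. If it is negative somewhere in the body, the order is $\varepsilon^{-2}$ up to a factor $\log^2(1/\varepsilon)$. In the last two cases the iterates fail to converge for some constraint set.

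MR Subject Classification: 90C30, 90C60, 65K05.

Keywords: Nonlinear equation, trust region method, projected gradient, lower bound, principal curvature.

## §1 Introduction

This paper is concerned with the constrained system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathcal X\to\mathbb R^n$ is smooth on an open set $\mathcal X\subseteq\mathbb R^n$, $n\ge2$, and $\Omega\subset\mathcal X$ is nonempty, closed and convex. Its merit function is $f=\frac12\|F\|^2$.

Jia and Zhu [12] solve (1) by adding a line search to the projected gradient trust-region methods of [7, 15]. They show that the steps tend to zero, and that the projected gradients at the Cauchy points tend to zero along convergent subsequences. For exact Levenberg-Marquardt steps they obtain local order 1.5 under an error bound. Order 2 is now known for such steps [4]. The global results leave two questions open: whether the whole sequence converges, and how quickly the projected gradients become small.

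Gradient projection with short steps converges when $f$ and $\Omega$ are semialgebraic and the iterates are bounded [2], while descent methods can fail to converge for specially built smooth objectives [1]. The usual bound for reaching an $\varepsilon$-stationary point is $O(\varepsilon^{-2})$ iterations; see [13] for constrained least squares. Cartis, Gould and Toint [9] showed that the exponent 2 is sharp for steepest descent, using specially built objectives and unbounded iterates. The closest work to ours is that of Hamaguchi, Marumo and Takeda [10]. They keep a simple concave quadratic objective and put the difficulty into the convex set. Their lower bound of order $\varepsilon^{-2}$ holds for all deterministic projection algorithms, but the dimension grows as $\varepsilon\to0$. These results do not determine the worst case for a given system.

We therefore fix $F$ and a compact convex set $K\subset\mathcal X$ with nonempty interior, and let $\Omega$ range over the closed convex subsets of $K$. We use exact Jacobians and assume that every critical point of $f$ in $K$ is a nonsingular solution. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\nabla^2f$ on the orthogonal complement of $\nabla f$. Where $\nabla f\ne0$, they are positive multiples of the principal curvatures of the level surfaces of $f$. We prove the following, both for Cauchy steps and for Levenberg-Marquardt steps.

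| Curvature | Worst-case number of iterations | The sequence $\{x_k\}$ |
|---|---|---|
| $\lambda_2>0$ on $K$, $\lambda_1<0$ somewhere in $K$ | order $\varepsilon^{-1}$ | converges for every $\Omega$ |
| $\lambda_1<0=\lambda_2$ near $K$ | order $\varepsilon^{-3/2}$ | diverges for some $\Omega$ |
| $\lambda_2<0$ somewhere in $K$ | order between $\varepsilon^{-2}/\log^2(1/\varepsilon)$ and $\varepsilon^{-2}$ | diverges for some $\Omega$ |
| $\lambda_3<0$ somewhere in $K$ | order $\varepsilon^{-2}$ | diverges for some $\Omega$ |

The upper bounds need no regularity of $\Omega$. The lower bounds hold for every such system with the stated curvature, in its own dimension, and for every admissible choice of steps. They are bounds for this type of method, not for all algorithms; compare [6] for faster nonlocal methods in low dimension.

For the upper bounds we estimate the set of nearly critical values, in the spirit of Yomdin [17] and of the gap sums of Bates and Norton [3]. For the lower bounds we take $\Omega$ to be the convex hull of a long curve which the iterates cannot leave. The longest of these curves are finite versions of the arcs of Whitney [16] and of Besicovitch and Schoenberg [5].

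Section 2 states the algorithm and shows that stationarity has to be tested at the trial points. Section 3 proves convergence and the upper bounds. Section 4 constructs the examples.

## §2 Algorithm

This section recalls the method of [12] and defines the quantities to be estimated. Let $P_\Omega$ be the projection onto $\Omega$, let $\mathcal N_\Omega(x)$ be the normal cone, and let $\nabla_\Omega f(x)$ be the projection of $-\nabla f(x)$ onto the tangent cone. The following facts are standard [8, 15].

**Lemma 2.1.** *Let $x,y\in\Omega$ and $d\in\mathbb R^n$.*

(1) *$\|\nabla_\Omega f(x)\|=\operatorname{dist}(-\nabla f(x),\mathcal N_\Omega(x))$, and $\nabla f(x)^T(y-x)\ge-\|\nabla_\Omega f(x)\|\,\|y-x\|$.*

(2) *For $\xi>0$, the function $\|P_\Omega(x+\xi d)-x\|$ is nondecreasing, and its quotient by $\xi$ is nonincreasing.*

At an iterate $x_k$ put $g_k=\nabla f(x_k)$, $\nu_k=\min\{1,\mu\|F(x_k)\|\}$ and

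$$q_k(d)=\tfrac12\|F(x_k)+F'(x_k)d\|^2+\nu_k\|d\|^2,\qquad d_k(\xi)=P_\Omega(x_k-\xi g_k)-x_k .$$

A number $\xi_k>0$ is *admissible* if

$$q_k(d_k(\xi_k))-q_k(0)\le\mu_0g_k^Td_k(\xi_k),\qquad\|d_k(\xi_k)\|\le\mu_2\Delta_k, \tag{2}$$

and either $\xi_k\ge\gamma_1$, or $\xi_k\ge\gamma_2\bar\xi_k$ for some $\bar\xi_k>0$ with

$$q_k(d_k(\bar\xi_k))-q_k(0)\ge(1-\mu_0)g_k^Td_k(\bar\xi_k)\quad\text{or}\quad\|d_k(\bar\xi_k)\|\ge\mu_1\Delta_k. \tag{3}$$

**Initialization step**

Fix $\mu>0$, $\mu_0,\beta\in(0,\frac12)$, $0<\mu_1<\mu_2$, $\omega\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\gamma_1\le\gamma_2<1<\gamma_3$ and $0<\Delta_0<\Delta_{\max}$. Take $x_0\in\Omega$.

**Main step**

1. In version (C), take an admissible $\xi_k$ and put $\hat\xi_k=\min\{\xi_k,\gamma_3\}$, $d_k=d_k(\hat\xi_k)$. In version (LM), let $d_k$ minimize $q_k$ on $\Omega-x_k$.

2. Call $y_k=x_k+d_k$ the *trial point*. If $d_k=0$, stop, since $x_k$ is stationary.

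3. Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first of $1,\omega,\omega^2,\dots$ with
$$f(x_k+\alpha_kd_k)\le f(x_k)+\alpha_k\beta g_k^Td_k. \tag{4}$$

4. Let $\rho_k=[f(x_k)-f(x_{k+1})]/[q_k(0)-q_k(\alpha_kd_k)]$, or $\rho_k=0$ if the denominator vanishes. Choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k\le\eta_1,\\(\gamma_2\Delta_k,\Delta_k],&\eta_1<\rho_k<\eta_2,\\ [\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}],&\rho_k\ge\eta_2.\end{cases}$$

Version (C) is the method of [12, §2] with $H_k=F'(x_k)$, and $y_k$ is then the Cauchy point. We have closed the last interval in step 4 on the left so that it is never empty. Version (LM) is the one analyzed in [12, §4].

The algorithm in [12] stops when $\|\nabla_\Omega f(x_k)\|\le\varepsilon$. We have left out this test because it may never be met. In particular, [12, Theorem 3.4] does not extend from the Cauchy points to the iterates.

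**Example 2.1.** Let $F(u,t)=(\sqrt{2+2t+14u^2},0)$, so that $f=1+t+7u^2$, and let $\Omega=[-1,1]\times[0,1]$. Take $\omega=\frac12$, $\gamma_1\le\frac14$, $\beta,\eta_1<\frac18$ and $\mu_2\Delta_0\ge\frac12$. Suppose that $\Delta_k\ge\Delta_0$ and $x_k=(u,t)$ with $0<t\le u^2\le14^{-2}$.

Then $\|F'(x_k)\|\le1$, and $\xi_k=\frac14$ gives $d_k=(-\frac72u,-t)$ and $g_k^Td_k=-49u^2-t$. This choice is admissible, because $\|d_k\|\le\frac12$ and the quadratic part of $q_k(d_k)$ is at most $\frac32\|d_k\|^2\le\frac38|g_k^Td_k|$. The full step increases $f$ by $\frac{147}4u^2-t>0$. The half step decreases $f$ by $\frac{49}{16}u^2+\frac t2\ge\frac18\cdot\frac12|g_k^Td_k|$. Hence $\alpha_k=\frac12$, $\rho_k\ge\frac18$, and the radius need not decrease.

The new point $(-\frac34u,\frac12t)$ satisfies the same conditions. So all iterates are interior points, and $\|\nabla_\Omega f(x_k)\|\ge1$ for every $k$.

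**Definition 2.1.** For a run of the algorithm, $k(\varepsilon)$ is the first index with $\|\nabla_\Omega f(y_k)\|\le\varepsilon$. For either version, $N(\varepsilon)$ is the supremum of $k(\varepsilon)$ over all nonempty closed convex $\Omega\subseteq K$, all $x_0\in\Omega$ and all runs.

**Definition 2.2.** Let $T_x=\{v\mid\nabla f(x)^Tv=0\}$. The eigenvalues of the quadratic form $v^T\nabla^2f(x)v$ on $T_x$ are denoted by $\lambda_1(x)\le\lambda_2(x)\le\cdots$, with $\lambda_i(x)=+\infty$ for $i>\dim T_x$.

## §3 Global convergence analysis

The following assumption is in force for the rest of the paper.

**Assumption 1.** $F$ is of class $C^\infty$, and $F'(x)$ is nonsingular at every $x\in K$ with $\nabla f(x)=0$.

At such a point $F(x)=0$ and $\nabla^2f(x)$ is positive definite. Thus $\nabla f\neq0$ at every point of $K$ where $\lambda_1\le0$, and the $\lambda_i$ are continuous there.

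The letters $c$ and $C$ denote positive constants which depend only on $F$, $K$ and the parameters of the algorithm. We fix a Lipschitz constant $L$ of $\nabla f$ on $K$, so large that also

$$0\le q_k(d)-q_k(0)-g_k^Td\le\tfrac L2\|d\|^2 .$$

In both versions $d_k$ minimizes $Q_k(d)=g_k^Td+\frac12d^TB_kd$ on $\Omega-x_k$. Here $B_k=\hat\xi_k^{-1}I$ in version (C), and $B_k=F'(x_k)^TF'(x_k)+2\nu_kI$ in version (LM). The latter matrix depends continuously on $x_k\in K$ and is positive definite by Assumption 1. So there are constants $b>0$ and $\kappa\ge1$ such that the least eigenvalue $b_k$ of $B_k$ satisfies

$$b_k\ge b,\qquad\|B_k\|\le\kappa b_k. \tag{5}$$

Put $\chi_k=b_k\|d_k\|$ and $\underline\chi_k=\min_{j\le k}\chi_j$. In version (C), $\chi_k$ is the measure $\|d_k\|/\hat\xi_k$ used in [12].

**Lemma 3.1.** *Every iteration with $d_k\ne0$ satisfies*

(1) *$\|\nabla_\Omega f(y_k)\|\le C\chi_k$, $\ \|d_k\|\le C\chi_k$ and $\chi_k\le C$;*

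(2) *$f(x_k)-f(x_{k+1})\ge c\chi_k\|d_k\|$ and $|f(y_k)-f(x_{k+1})|\le C\chi_k^2$;*

(3) *$\|d_k\|\ge c\underline\chi_k$.*

*Proof.* The optimality condition $-(g_k+B_kd_k)\in\mathcal N_\Omega(y_k)$ gives

$$-g_k^Td_k\ge b_k\|d_k\|^2=\chi_k\|d_k\| \tag{6}$$

and $\|\nabla_\Omega f(y_k)\|\le(L+\kappa b_k)\|d_k\|$. Together with (5), these inequalities prove part (1).

If (4) rejects a step size $\alpha$, then $(1-\beta)|g_k^Td_k|<\frac L2\alpha\|d_k\|^2$, so $\alpha>b/L$ by (6). Hence $\alpha_k\ge\min\{1,\omega b/L\}$, and the first inequality of part (2) follows. The second is trivial if $\alpha_k=1$. Otherwise $|g_k^Td_k|\le L\|d_k\|^2$, so $f$ varies by at most $3L\|d_k\|^2$ on the segment $[x_k,y_k]$.

Part (3) is clear in version (LM), where $b_k\le C$. Consider version (C). As in (6), we have $-g_k^Td_k(\xi)\ge\|d_k(\xi)\|^2/\xi$ for all $\xi>0$. So the first alternative in (3) implies $\bar\xi_k\ge2\mu_0/L$. Therefore either $\hat\xi_k\ge c$, or $\hat\xi_k\ge\gamma_2\bar\xi_k$ with $\|d_k(\bar\xi_k)\|\ge\mu_1\Delta_k$. By Lemma 2.1(2),

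$$\|d_k\|\ge c\min\{\chi_k,\Delta_k\}. \tag{7}$$

The numerator and the denominator of $\rho_k$ are both at least $(1-L\hat\xi_k/2)\alpha_k|g_k^Td_k|$, and the denominator is at most $\alpha_k|g_k^Td_k|$. So the radius can decrease only if $\hat\xi_k>2(1-\eta_2)/L$. In that case $\Delta_{k+1}\ge\gamma_1\|d_k\|/\mu_2\ge c\chi_k$. Since also $\Delta_0\ge c\chi_0$, we have $\Delta_k\ge c\underline\chi_k$ for all $k$, and (7) completes the proof. □

Lemma 3.1 shows that

$$\chi_k\ge c\varepsilon\quad\text{and}\quad\|d_k\|\ge c\varepsilon\qquad\text{for }k<k(\varepsilon). \tag{8}$$

This gives the usual bound $N(\varepsilon)\le C\varepsilon^{-2}$. The lemma also shows that $\liminf\chi_k=0$ in every infinite run, and hence $\liminf\|\nabla_\Omega f(y_k)\|=0$.

To go further we introduce coordinates adapted to the level surfaces. They come from a partial Legendre transform, a classical tool for degenerate Hessians (cf. [11]). Put

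$$D(x,x')=f(x)+\nabla f(x)^T(x'-x)-f(x').$$

**Lemma 3.2.** *Let $\nabla f(\bar x)\ne0$, and let $J\subseteq\{1,\dots,n-1\}$ satisfy $\lambda_i(\bar x)\ne0$ for $i\in J$. There are smooth coordinates $x=\Phi(Y)$, where $Y=(\tau,u,v)\in\mathbb R\times\mathbb R^J\times\mathbb R^{n-1-|J|}$ ranges over a small closed cube centered at $0$, and a smooth function $H(Y)$, with the following properties.*

(1) *$\Phi(0)=\bar x$, $\ f(\Phi(Y))=f(\bar x)+\tau$, and $H_{uu}(0)=\operatorname{diag}(-\|\nabla f(\bar x)\|/\lambda_i(\bar x))_{i\in J}$.*

(2) *Up to order, the signs of the $\lambda_i(\Phi(Y))$, $i\le n-1$, are the signs of the $\lambda_i(\bar x)$, $i\in J$, together with the signs of the eigenvalues of $H_{vv}(Y)$. If $H_{vv}\equiv0$, then $\Phi$ is affine in $v$.*

(3) *For $Y,Y'$ in the cube there are points $Y_1,Y_2$ in the cube and a factor $A\in[c,C]$ such that*

$$D(\Phi(Y),\Phi(Y'))=A\big[(u'-u)^TH_{uu}(Y_1)(u'-u)-(v'-v)^TH_{vv}(Y_2)(v'-v)\big]+E,$$

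*where $|E|\le C|\tau'-\tau|\,\|Y'-Y\|$.*

*Proof.* Take orthonormal coordinates $(\zeta,v,t)$ centered at $\bar x$. The $t$-axis points along $\nabla f(\bar x)$, the $\zeta$-axes along the eigenvectors with indices in $J$, and the $v$-axes along the other eigenvectors in $T_{\bar x}$. Near $\bar x$ the surface $f=f(\bar x)+\tau$ is a graph $t=-G(\tau,\zeta,v)$. Differentiating $f(\zeta,v,-G)=f(\bar x)+\tau$ once gives $\nabla f=f_t\cdot(G_\zeta,G_v,1)$. Differentiating twice shows that $f_t$ times the Hessian of $G$ in $(\zeta,v)$ represents the form $\nabla^2f(x)$ on $T_x$.

Since $G_{\zeta\zeta}$ is nonsingular at the origin, we may replace the coordinate $\zeta$ by $u=G_\zeta$. The function $H(\tau,u,v)=G-u^T\zeta$ satisfies

$$H_u=-\zeta,\quad H_v=G_v,\quad H_{uu}=-G_{\zeta\zeta}^{-1},\quad H_{vv}=G_{vv}-G_{v\zeta}G_{\zeta\zeta}^{-1}G_{\zeta v},$$

and $\Phi=(-H_u,\,v,\,u^TH_u-H)$. This proves part (1). Part (2) follows from these formulas, because the inertia of a symmetric matrix is the sum of the inertias of a nonsingular principal block and its Schur complement.

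For part (3), first let $\tau'=\tau$ and omit this argument. Substituting the formulas above, we find

$$\begin{aligned}\frac{D(\Phi(Y),\Phi(Y'))}{f_t(\Phi(Y))}={}&\big[H(u,v')-H(u',v')-H_u(u',v')^T(u-u')\big]\\&-\big[H(u,v')-H(u,v)-H_v(u,v)^T(v'-v)\big].\end{aligned}$$

Taylor's theorem gives the assertion with $E=0$. In general, the derivative of $D(\Phi(Y),\Phi(Y'))$ with respect to $\tau'$ is $[\nabla f(\Phi(Y))-\nabla f(\Phi(Y'))]^T\Phi_\tau(Y')$. Its absolute value is at most $C\|Y'-Y\|$, and integration from $\tau$ to $\tau'$ gives the bound on $E$. □

The next lemma says that, under suitable curvature conditions, a single scalar nearly determines the value of $f$ at a nearly stationary point.

**Lemma 3.3.** *In each of the following cases there is a bounded function $\pi:K\to\mathbb R$, independent of $\Omega$, such that*

$$f(x)-f(y)\le C\|\nabla_\Omega f(x)\|^m+|\pi(x)-\pi(y)|^2\qquad(x,y\in\Omega). \tag{9}$$

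(1) *$\lambda_1>0$ on $K$, with $m=2$ and $\pi=0$.*

(2) *$\lambda_1\ge0$ on $K$, with $m=1$ and $\pi=0$.*

(3) *$\lambda_2>0$ on $K$, with $m=2$.*

(4) *$\lambda_1<0\le\lambda_2$ on a neighborhood of $K$, with $m=1$.*

*Proof.* We may assume that $f(x)>f(y)$. Recall that if a symmetric matrix is positive definite on the kernel of a matrix $W$, then adding a large multiple of $W^TW$ makes it positive definite.

In case (1), this fact and compactness show that $\phi=e^{Af}$ is strongly convex on $K$ for large $A$. By Lemma 2.1(1),

$$c(f(x)-f(y))\le\phi(x)-\phi(y)\le C\|\nabla_\Omega f(x)\|\,\|y-x\|-c\|y-x\|^2\le C\|\nabla_\Omega f(x)\|^2. \tag{10}$$

In case (2), we have $v^T\nabla^2f\,v\ge-C\|v\|\,|\nabla f^Tv|$ on $K$ for all $v$. Indeed, the Hessian is positive definite near the critical points, and elsewhere we split $v$ into its components along and orthogonal to $\nabla f$. So $\psi(t)=-\nabla f(x+t(y-x))^T(y-x)$ satisfies $\psi'\le C|\psi|$ on $[0,1]$. Gronwall's inequality gives $\psi(t)\le e^C\max\{\psi(0),0\}$. Hence $f(x)-f(y)=\int_0^1\psi\le C\|\nabla_\Omega f(x)\|$.

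In cases (3) and (4) we first prove (9) for $x,y$ near a given $\bar x\in K$. In case (3), let $v_1$ be an eigenvector for $\lambda_1(\bar x)$. The Hessian at $\bar x$ is positive definite on the vectors orthogonal to $\nabla f(\bar x)$ and $v_1$. So $e^{Af(x)}+A'(v_1^Tx)^2$ is strongly convex on a ball about $\bar x$ for suitable $A,A'>0$. The estimate (10) then holds with the extra term $A'(v_1^T(y-x))^2$, and we take $\pi$ to be a multiple of $v_1^Tx$.

In case (4), apply Lemma 3.2 with $J=\{1\}$. Then $u$ is a scalar and $H_{vv}$ is positive semidefinite. For $x=\Phi(Y)$ and $y=\Phi(Y')$ we obtain

$$f(x)-f(y)\le C\|\nabla_\Omega f(x)\|+C|u'-u|^2+C(f(x)-f(y))\|Y'-Y\|.$$

On a small cube the last term is at most half the left side. So we take $\pi$ to be a multiple of $u$.

Finally, cover $K$ by finitely many of these neighborhoods $U_i$, with bounded functions $\pi_i$. Put $\pi(x)=\pi_i(x)+iM$, where $i$ is the first index with $x\in U_i$. If $M$ is large, then $|\pi(x)-\pi(y)|^2\ge\max_Kf$ whenever $x$ and $y$ have different indices. Thus (9) holds for all $x,y\in\Omega$. □

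**Lemma 3.4.** *Let $\tau_0<\dots<\tau_l$ and $\pi_0,\dots,\pi_l$ be real numbers with $|\tau_i-\tau_j|\le|\pi_i-\pi_j|^2$ for all $i,j$. Then $\sum_{i=1}^l\sqrt{\tau_i-\tau_{i-1}}\le\max_i\pi_i-\min_i\pi_i$.*

*Proof.* Let $r>0$, and suppose that exactly $j$ of the numbers $\sqrt{\tau_i-\tau_{i-1}}$ exceed $r$. These gaps split the indices into $j+1$ blocks, and values $\pi_i$ from different blocks differ by more than $r$. When the $\pi_i$ are listed in increasing order, the block changes at least $j$ times. So at least $j$ gaps in that list exceed $r$. Integrating both counts over $r>0$ proves the lemma. □

We can now prove the first main result, which strengthens $\|d_k\|\to0$ to summability.

**Theorem 3.1.** *Let Assumption 1 hold and let $\lambda_2>0$ on $K$. Then $\sum_k\|d_k\|\le C$ for every closed convex $\Omega\subseteq K$ and every run of either version. The run stops at, or converges to, a stationary point of $f$ on $\Omega$, and $N(\varepsilon)\le C\varepsilon^{-1}$.*

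*Proof.* By Lemma 3.1, the intervals $I_k=[f(x_{k+1}),\,f(x_{k+1})+c\chi_k\|d_k\|]$ lie in $[0,\max_Kf]$, have disjoint interiors, and satisfy

$$|\tau-f(y_k)|\le C\chi_k^2\qquad(\tau\in I_k). \tag{11}$$

By Lemmas 3.1 and 3.3 there is a constant $C_1$ with

$$|f(y_j)-f(y_k)|\le C_1\max\{\chi_j,\chi_k\}^2+|\pi(y_j)-\pi(y_k)|^2 .$$

Take any finite set of iterations with $d_k\neq0$, and go through it in order of increasing $\chi_k$. Mark $k$ if $|f(y_k)-f(y_j)|>2C_1\chi_k^2$ for every $j$ already marked. Let $S$ be the set of values $f(y_k)$ at the marked indices.

Any two marked indices satisfy $|f(y_j)-f(y_k)|\le2|\pi(y_j)-\pi(y_k)|^2$. By Lemma 3.4, the square roots of the gaps of $S$ have sum at most $C$. A gap of length $r$ contributes $2\sqrt{2r}$ to the following integral, and the two outer intervals contribute at most $C$, so

$$\int_0^{\max_Kf}\operatorname{dist}(\tau,S)^{-1/2}\,d\tau\le C .$$

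On the other hand, $\operatorname{dist}(f(y_k),S)\le2C_1\chi_k^2$ for every index in our finite set. By (11), the integrand is at least $c/\chi_k$ on $I_k$, so $I_k$ contributes at least $c\|d_k\|$. This proves $\sum_k\|d_k\|\le C$.

In an infinite run, $x_k$ and $y_k$ therefore have a common limit. It is stationary, because $\liminf\|\nabla_\Omega f(y_k)\|=0$ and $\mathcal N_\Omega$ has a closed graph. The bound on $N(\varepsilon)$ follows from (8). □

Under Assumption 1, the hypothesis $\lambda_2>0$ always holds when $n=2$. In the next theorem, part (2) gives the rates familiar from convex minimization and is included for completeness.

**Theorem 3.2.** *Let Assumption 1 hold and let $0<\varepsilon\le\frac12$.*

(1) *If $\lambda_1<0\le\lambda_2$ on a neighborhood of $K$, then $N(\varepsilon)\le C\varepsilon^{-3/2}$.*

(2) *If $\lambda_1\ge0$ on $K$, then $N(\varepsilon)\le C\varepsilon^{-1}$. If $\lambda_1>0$ on $K$, then $N(\varepsilon)\le C\log(1/\varepsilon)$.*

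*Proof.* We consider only indices $k<k(\varepsilon)$. By (8) and Lemma 3.1, each $\chi_k$ lies in an interval $(\eta,2\eta]$, where $\eta$ is a power of 2 between $c\varepsilon$ and $C$.

For part (1), fix such an $\eta$ and divide the range of $\pi$ into at most $C\eta^{-1/2}$ intervals of length $\sqrt\eta$. Consider the indices with $\chi_k\in(\eta,2\eta]$ for which $\pi(y_k)$ lies in one given interval. By (9) with $m=1$, their values $f(y_k)$ differ by at most $C\eta$. The estimate (11) uses only Lemma 3.1, so their intervals $I_k$ lie in an interval of length $C\eta$. Each $I_k$ has length at least $c\eta\varepsilon$, so there are at most $C/\varepsilon$ such indices. Summing $C\eta^{-1/2}\varepsilon^{-1}$ over $\eta$ gives $C\varepsilon^{-3/2}$.

For part (2), Lemmas 3.1 and 3.3 give $f(x_{j+1})-\min_\Omega f\le C\chi_j^m$. Among the indices with $\underline\chi_k\in(\eta,2\eta]$, the first one, $j$, has $\chi_j\le2\eta$. Each later one decreases $f$ by at least $c\eta^2$. So there are at most $1+C\eta^{m-2}$ of them, and we sum over $\eta$. □

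## §4 Properties of the worst case

In this section we construct constraint sets on which the method is slow or does not converge. For a $C^1$ function $\phi$ on an open interval $\mathcal I$ and for $r,s\in\mathcal I$, write

$$\delta\phi=\phi(r)-\phi(s),\qquad R\phi=\delta\phi-(r-s)\phi'(s).$$

Let $z:\mathcal I\to K$ be a $C^1$ curve with $z'\ne0$, and let $Z$ be the closure of its image. Put

$$\Omega=\operatorname{conv}Z,\qquad e(s)=|\nabla f(z(s))^Tz'(s)|/\|z'(s)\| .$$

The set $\Omega$ is a compact convex subset of $K$. The first lemma gives conditions under which the iterates stay exactly on the curve.

**Lemma 4.1.** *Let $\Lambda\ge1$, and suppose that for all $r,s\in\mathcal I$,*

$$\nabla f(z(s))^TRz\ge\Lambda e(s)\|Rz\|,\qquad D(z(s),z(r))\ge0. \tag{12}$$

(1) *$\|\nabla_\Omega f(z(s))\|=e(s)$ for all $s\in\mathcal I$.*

(2) *Let $x_k=z(s)$. Suppose that every point of $Z$ within distance $2e(s)/b$ of $x_k$ has the form $z(r)$ with $r\in\mathcal I$ and $\Lambda e(r)\ge2(\kappa+L/b)e(s)$. Then $y_k$ is one of these points and $x_{k+1}=y_k$.*

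*Proof.* Suppose that a vector $g$ satisfies

$$g^Tz'(s)=0,\qquad\|g-\nabla f(z(s))\|\le\Lambda e(s). \tag{13}$$

Then $g^T\delta z=g^TRz\ge0$ for all $r$ by (12), so $-g\in\mathcal N_\Omega(z(s))$. The projection of $\nabla f(z(s))$ onto the orthogonal complement of $z'(s)$ satisfies (13), and it lies at distance $e(s)$ from $\nabla f(z(s))$. Since every normal vector at $z(s)$ is orthogonal to $z'(s)$, part (1) follows from Lemma 2.1.

For part (2), let $d$ minimize $Q_k$ on the compact set $Z-x_k$. By part (1),

$$0\ge Q_k(d)\ge-e(s)\|d\|+\tfrac12b_k\|d\|^2 .$$

Hence $\|d\|\le2e(s)/b_k$, and $x_k+d=z(r)$ for some $r$ as in the hypothesis. Since $\mathcal I$ is open, minimality shows that $g=g_k+B_kd$ is orthogonal to $z'(r)$. Moreover,

$$\|g-\nabla f(z(r))\|\le(L+\kappa b_k)\|d\|\le2(\kappa+L/b)e(s)\le\Lambda e(r).$$

Thus $g$ satisfies (13) at $r$, and $-g\in\mathcal N_\Omega(z(r))$. This is the optimality condition for the strictly convex function $Q_k$ on $\Omega-x_k$, so $d_k=d$. The second inequality in (12) shows that (4) accepts $\alpha_k=1$. □

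We place our curves in one of two charts, obtained from Lemma 3.2 at an interior point $\bar x$ of $K$.

**(A)** Suppose that $\lambda_p<0$ somewhere in $K$. By continuity, this also holds at an interior point $\bar x$. Take $J=\{1,\dots,p\}$ and put $\Psi(\tau,\varphi)=\Phi(\tau,u,0)$, where $\varphi=u\in\mathbb R^p$.

**(B)** Suppose that $\lambda_1<0=\lambda_2$ on a nonempty open set contained in $K$. Choose $\bar x$ in this set with the fewest vanishing $\lambda_i$. Their number is then constant near $\bar x$. Take $J=\{i\le n-1\mid\lambda_i(\bar x)\ne0\}$, so that $H_{vv}\equiv0$. Put $\Psi(\tau,\varphi)=\Phi(\tau,(u,0,\dots,0),(w,0,\dots,0))$, where $\varphi=(u,w)\in\mathbb R^2$.

In both cases, if $a\in(0,1]$ is small, then $\Psi$ is a smooth bi-Lipschitz map into $K$ on the cube where all coordinates lie in $[-a,a]$. We fix such an $a$. By Lemma 3.2, $f(\Psi(\tau,\varphi))=f(\bar x)+\tau$ and

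$$D(\Psi(\tau,\varphi),\Psi(\tilde\tau,\tilde\varphi))\ge c\|\tilde u-u\|^2-C|\tilde\tau-\tau|\big(|\tilde\tau-\tau|+\|\tilde\varphi-\varphi\|\big). \tag{14}$$

**Definition 4.1.** A *pattern* with constant $M$ is a $C^1$ curve $(\tau(s),\varphi(s))$, $s\in\mathcal I$, such that the coordinates of $\varphi$ lie in $[-a,a]$, $\varphi'\ne0$, $|\tau|\le M$, the *slope* $\sigma=|\tau'|/\|\varphi'\|$ lies in $(0,1]$, and for all $r,s\in\mathcal I$,

$$|R\tau|+\sigma(s)\big(\|R\varphi\|+\|\delta\varphi\|^2\big)+|\delta\tau|\big(|\delta\tau|+\|\delta\varphi\|\big)\le M\|\delta u\|^2. \tag{15}$$

**Lemma 4.2.** *For each $M$ there is $\theta\in(0,1]$ such that, for every pattern with constant $M$, the curve $z(s)=\Psi(\theta\tau(s),\varphi(s))$ has the following properties.*

(1) *$c_0\theta\sigma(s)\le\|\nabla_\Omega f(z(s))\|=e(s)\le C_0\theta\sigma(s)$, where $c_0$ and $C_0$ depend only on $\Psi$.*

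(2) *Let $x_k=z(s)$. If every point of $Z$ within distance $2e(s)/b$ of $x_k$ has the form $z(r)$ with $r\in\mathcal I$ and $\sigma(r)\ge\sigma(s)/2$, then $x_{k+1}=y_k$ is one of these points.*

*Proof.* Let $\theta M\le a$, so that $z$ is defined. We have $\nabla f(z)^Tz'=\theta\tau'$ and $c\|\varphi'\|\le\|z'\|\le C\|\varphi'\|$. This gives the bounds on $e(s)$. By Lemma 4.1, it remains to verify (12) with $\Lambda=4(\kappa+L/b)C_0/c_0$.

Observe that $\nabla f(z(s))^TRz=D(z(s),z(r))+\theta R\tau$. By (14) and (15), both this quantity and $D(z(s),z(r))$ are at least $(c-CM\theta)\|\delta u\|^2$. Taylor's theorem for $\Psi$ gives

$$\|Rz\|\le C\big(|R\tau|+\|R\varphi\|+|\delta\tau|^2+\|\delta\varphi\|^2\big).$$

Hence $\Lambda e(s)\|Rz\|\le C\Lambda M\theta\|\delta u\|^2$ by (15), and (12) holds for small $\theta$. □

In a pattern, $\tau$ is monotone. We call the length of its range the *drop*. We now need patterns with a small slope and a large drop.

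**Lemma 4.3.** *There is an absolute constant $M$ such that, for all small $h>0$, there are patterns with constant $M$, continuous up to the ends of a bounded interval $\mathcal I$, with $h/2\le\sigma\le h$ and with drop at least*

(1) *$ch$ in chart (A) with $p=1$;*

(2) *$c\sqrt h$ in chart (B);*

(3) *$c/\log^2(1/h)$ in chart (A) with $p=2$, and $c$ in chart (A) with $p=3$.*

*Proof.* For part (1), take $u=s$ and $\tau=hs$ on $(-a,a)$.

For part (2), take

$$u=s,\qquad w=a\sin(s/\sqrt h),\qquad\tau(s)=h\int_0^s\sqrt{1+w'(t)^2}\,dt\qquad(|s|<a).$$

Then $\sigma=h$, $\|\varphi'\|\le\sqrt{2/h}$, $\|\varphi''\|\le1/h$, $|\tau'|\le\sqrt{2h}$ and $|\tau''|\le1$. So (15) holds with $M=7$. The drop is at least $h\int_{-a}^a|w'|\ge c\sqrt h$.

For part (3), let $p\in\{2,3\}$. The discrete Hilbert curve [14] lists the points of $\{0,\dots,2^l-1\}^p$ so that successive points are neighbors and the points of each dyadic subcube are consecutive. Stretch every axis so that the gap between $i-1$ and $i$ has width $2^{pj/2}$, where $2^j$ is the largest power of 2 dividing $i$. The stretched grid has side

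$$S_l=\sum_{j=0}^{l-1}2^{l-1-j}2^{pj/2},$$

which equals $l2^{l-1}$ for $p=2$ and is at most $C2^{3l/2}$ for $p=3$. Let $\Gamma:[0,\ell]\to[0,S_l]^p$ be the resulting polygon, parametrized by arc length. Then $\ell\ge2^{pl}-1$. We claim that

$$|r-s|\le2\|\delta\Gamma\|+144\|\delta\Gamma\|^2. \tag{16}$$

The length $\ell_j$ of the polygon within a dyadic cube of $2^{pj}$ vertices satisfies $\ell_0=0$ and $\ell_j=2^p\ell_{j-1}+(2^p-1)2^{p(j-1)/2}$. Hence $\ell_j\le2\cdot2^{pj}$. If this is the smallest dyadic cube containing two distinct vertices, then a gap of width $2^{p(j-1)/2}$ separates them. So $|r-s|\le16\|\delta\Gamma\|^2$ for vertices.

For general points there are two cases. Suppose first that their edges are parallel and cross the same gap. Then one edge is a perpendicular translate of the other by at most $\|\delta\Gamma\|$. Arc length is affine on each edge, so interpolation between the endpoints gives $|r-s|\le16\|\delta\Gamma\|^2+\|\delta\Gamma\|$. Otherwise, neither point lies in the open gap crossed by the edge of the other. Each point is then within $\|\delta\Gamma\|$ of an endpoint of its own edge, and these endpoints are at most $3\|\delta\Gamma\|$ apart. This proves (16).

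Next we smooth the corners. Put $\tilde\Gamma(s)=4\int_s^{s+1/4}\Gamma(t)\,dt$ for $0<s<\ell-\frac14$. Then $\|\tilde\Gamma-\Gamma\|\le\frac18$, and $\tilde\Gamma'$ is 8-Lipschitz. On an interval of length at most 1, $\Gamma'$ takes either one value or two orthogonal values. Hence $1/\sqrt2\le\|\tilde\Gamma'\|\le1$, and $\|\delta\tilde\Gamma\|\ge|r-s|/\sqrt2$ when $|r-s|\le\frac34$. Disjoint edges are at least 1 apart, so for $|r-s|>\frac34$ we have $\|\delta\Gamma\|\ge\min\{1,|r-s|/\sqrt2\}\ge\frac12$. In both cases $\|\delta\tilde\Gamma\|\ge\frac12\|\delta\Gamma\|$.

Let $l$ be the largest integer with $hS_l\le a$, and put $u(s)=h\tilde\Gamma(s/h)$ and $\tau(s)=hs/2$. Then $h/2\le\sigma\le h$ and $R\tau=0$. With absolute constants,

$$|r-s|\le C\big(\|\delta u\|+\|\delta u\|^2/h\big),\qquad\|Ru\|\le C\min\{|r-s|^2/h,\ |r-s|\}.$$

Treating $\|\delta u\|\le h$ and $\|\delta u\|>h$ separately, we get $h\|Ru\|\le C\|\delta u\|^2$. Since $u$ is bounded, we also get $|\delta\tau|\le C\|\delta u\|$. So $\tau$ is bounded and (15) holds. The drop is at least $ch^22^{pl}$, and $hS_{l+1}>a$ gives the stated bounds. □

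The next theorem shows that $\lambda_2>0$ cannot be relaxed to $\lambda_2\ge0$ in Theorem 3.1.

**Theorem 4.1.** *Let Assumption 1 hold, and let $\lambda_1<0$ and $\lambda_2\le0$ on a nonempty open set contained in $K$. Then there are a compact convex $\Omega\subseteq K$ and $x_0\in\Omega$ such that every run of either version has a continuum of limit points.*

*Proof.* Either chart (B) or chart (A) with $p=2$ is available. On $\mathcal I=(0,a)$ put

$$\varphi(s)=(s,\,a\sin(1/s)),\qquad\tau(s)=\int_0^st^4\|\varphi'(t)\|\,dt .$$

Then $\sigma=s^4$, $\|\varphi'\|\le2s^{-2}$, $\|\varphi''\|\le3s^{-4}$, $|\tau'|\le2s^2$ and $|\tau''|\le11$. In either chart $\|\delta u\|\ge|r-s|$.

If $s/2\le r\le2s$, these derivative bounds give (15). Otherwise $\max\{r,s\}\le2|r-s|$, and (15) follows from

$$|R\tau|\le6|r-s|^2,\quad\|\delta\varphi\|\le3,\quad\|R\varphi\|\le3+2s^{-2},\quad|\delta\tau|\le2\max\{r,s\}^2 .$$

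So we have a pattern, and Lemma 4.2 provides $z$ and $\Omega$.

Since $\Psi$ is bi-Lipschitz, a point of $Z$ within $2e(s)/b$ of $z(s)$ has its first $\varphi$-coordinate within $Cs^4$ of $s$. Hence, if $s_0$ is small and $s\le s_0$, that point is $z(r)$ with $r\in\mathcal I$ and $r^4\ge s^4/2$. Start at $x_0=z(s_0)$. The function $f(z(s))$ is increasing and the method decreases $f$. By induction, $x_{k+1}=y_k=z(s_{k+1})$ with $0<s_k-s_{k+1}\le Cs_k^4$.

No iterate is stationary, so the run is infinite. Since $\liminf\|\nabla_\Omega f(y_k)\|=0$, we have $s_k\to0$. Thus $1/s_k\to\infty$, while $1/s_{k+1}-1/s_k\to0$. It follows that every point $\Psi(0,(0,w))$ with $|w|\le a$ is a limit point. □

**Theorem 4.2.** *Let Assumption 1 hold. For every sufficiently small $\varepsilon>0$ there are a compact convex $\Omega\subseteq K$ and $x_0\in\Omega$ such that every run of either version satisfies*

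(1) *$k(\varepsilon)\ge c\varepsilon^{-1}$, if $\lambda_1<0$ somewhere in $K$, or if $\lambda_1=0$ on a nonempty open set contained in $K$;*

(2) *$k(\varepsilon)\ge c\varepsilon^{-3/2}$, if $\lambda_1<0=\lambda_2$ on a nonempty open set contained in $K$;*

(3) *$k(\varepsilon)\ge c\varepsilon^{-2}/\log^2(1/\varepsilon)$, if $\lambda_2<0$ somewhere in $K$;*

(4) *$k(\varepsilon)\ge c\varepsilon^{-2}$, if $\lambda_3<0$ somewhere in $K$.*

*Proof.* We leave the case $\lambda_1=0$ to the end. Take the corresponding pattern from Lemma 4.3, with drop $V$, and the curve $z$ from Lemma 4.2. Let $h$ be a fixed multiple of $\varepsilon$, so large that $\varepsilon<e(s)\le Ch$ for all $s$. The set $Z$ consists of the curve and its two ends.

For points $x,y$ of the curve, Lemma 2.1(1) gives $f(x)-f(y)\le Ch\|x-y\|+\frac L2\|x-y\|^2$. By symmetry and continuity there is a constant $C_2$ such that

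$$|f(x)-f(y)|\le C_2h^2\qquad\text{for }x,y\in Z,\ \ \|x-y\|\le2\sup_se(s)/b. \tag{17}$$

Let $x_0$ be the point of the curve where $\tau$ takes its middle value. At the two ends, $f$ differs from $f(x_0)$ by $\theta V/2$.

Suppose that $x_k$ is on the curve, $|f(x_k)-f(x_0)|\le kC_2h^2$ and $(k+1)C_2h^2<\theta V/2$. By (17), neither end is within $2\sup_se(s)/b$ of $x_k$. By Lemma 4.2, $x_{k+1}=y_k$ is on the curve and $\|\nabla_\Omega f(y_k)\|>\varepsilon$. By (17) again, $|f(x_{k+1})-f(x_0)|\le(k+1)C_2h^2$. Induction gives $k(\varepsilon)\ge cV/h^2-1$, and Lemma 4.3 yields the four bounds.

Finally, let $\lambda_1=0$ on an open set. Choose $\bar x$ and $J$ as in (B). By Lemma 3.2(2), $f$ is constant on a segment $\{\bar x+sv\mid|s|\le a\}$ with $\|v\|=1$. Let

$$\Omega=\{\bar x+s(v+h\nabla f(\bar x))\mid|s|\le a\}.$$

The derivative of $f$ with respect to $s$ vanishes for $h=0$, and its derivative with respect to $h$ at $s=h=0$ is $\|\nabla f(\bar x)\|^2>0$. So it lies between $ch$ and $Ch$ when $a$ and $h$ are small. Hence $\|\nabla_\Omega f\|\ge ch$ except at the ends of $\Omega$, and $\|d_k\|\le Ch$ by (6). Starting from $\bar x$, at least $c/h$ iterations pass before a trial point reaches an end. We again take $h$ to be a large multiple of $\varepsilon$. □

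**Remark 4.1.** The proof of Theorem 4.2 uses no property of $B_k$ except (5). The theorem therefore holds for any scaled gradient projection method satisfying (5) with the line search (4). It also holds for the nonmonotone line search suggested in [12], which accepts the unit step whenever (4) does.

**Remark 4.2.** Solvability, an error bound and a nonsingular Jacobian do not improve the order $\varepsilon^{-2}$. On $\mathbb R^4$ put $r=x_4-2x_1^3$ and

$$F(x)=\big(x_1+r^3,\ x_2,\ x_3,\ 1+r-(x_1+r^3)^2-x_2^2-x_3^2\big).$$

This map is a composition of three shears, so it is a diffeomorphism with $\det F'\equiv1$. Its zero is $x^*=(1,0,0,1)$, and $\|F(x)\|\ge c\|x-x^*\|$ on $K=[-2,2]^4$. Since

$$f(x)=\tfrac12+x_4+\tfrac12(x_4^2-x_1^2-x_2^2-x_3^2)+O(\|x\|^3),$$

we have $\lambda_3(0)=-1$ and $\nabla f(0)^Tx^*=1$. Take $\bar x=0$. For small $a$ and $\varepsilon$, every $g$ in (13) satisfies $g^T(x^*-z(s))>0$. So the proof of Theorem 4.2(4) is unchanged if $\Omega$ is replaced by $\operatorname{conv}(Z\cup\{x^*\})$, which contains the solution.

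Combining Theorems 3.1, 3.2 and 4.2 with the general bound $N(\varepsilon)\le C\varepsilon^{-2}$, we obtain the main result of this section. We write $\asymp$ for equality up to constant factors as $\varepsilon\to0$.

**Theorem 4.3.** *Let Assumption 1 hold. For both versions of the algorithm:*

(1) *If $\lambda_2>0$ on $K$ and $\lambda_1<0$ somewhere in $K$, or if $\lambda_1=0$ on $K$, then $N(\varepsilon)\asymp\varepsilon^{-1}$.*

(2) *If $\lambda_1<0=\lambda_2$ on a neighborhood of $K$, then $N(\varepsilon)\asymp\varepsilon^{-3/2}$.*

(3) *If $\lambda_2<0$ somewhere in $K$, then $c\varepsilon^{-2}/\log^2(1/\varepsilon)\le N(\varepsilon)\le C\varepsilon^{-2}$ for small $\varepsilon$.*

(4) *If $\lambda_3<0$ somewhere in $K$, then $N(\varepsilon)\asymp\varepsilon^{-2}$.*

For example, let $F(x)=(2+x_1-x_2^2+tx_3^2,\,0,\,0)$ and $K=[-\frac12,\frac12]^3$. The values $t=1,0,-1$ give cases (1), (2) and (3), respectively.

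For any smooth $F$, the signs of $\lambda_1$ and $\lambda_2$ are locally constant on an open dense subset of $\{x\mid\nabla f(x)\ne0\}$. If $K$ is a small ball about a point of this subset, then Theorems 3.2 and 4.3 show that $\log(1+N(\varepsilon))/\log(1/\varepsilon)$ tends to $0$, $1$, $\frac32$ or $2$. We have not addressed the logarithmic gap in case (3), nor the exact order when $\lambda_2\ge0$ vanishes only on a nonempty set without interior.
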